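# Uniform superlinear convergence at multiple solutions of monotone generalized equations with a polynomial or analytic potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in f(x)+F(x)$ in $\mathbb R^n$, where $f$ is the gradient of a convex function $\varphi$ and $F$ is an arbitrary maximal monotone map. The map $F$ is accessed only through subproblems in which $f$ is replaced by an affine map. We give a safeguarded variant of Newton's method whose analysis assumes neither Aubin continuity nor an error bound. If $\varphi$ is a strictly convex polynomial of degree $d$, the method reduces any initial duality gap by a factor $\varepsilon$ with at most

$$(2n)^C+Cn\log\log(1/\varepsilon)$$

subproblems, where $C$ depends only on $d$. If $\varphi$ is convex and analytic and the domain of $F$ lies in a given ball, a residual $\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ subproblems, uniformly in $F$. The double logarithm is optimal. The gradient structure cannot be dropped: for one strictly monotone cubic map of the plane, no deterministic method using such subproblems converges superlinearly for every $F$.

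*Keywords and phrases.* Generalized equation, maximal monotone map, multiple solution, superlinear convergence, convex function of finite type.

*2020 Mathematics Subject Classification.* Primary: 49J53, 47H05. Secondary: 65K15, 90C25.

## 1. Introduction

This article is concerned with the generalized equation

$$0\in f(x)+F(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is smooth and $F:\mathbb R^n\to2^{\mathbb R^n}$ is maximal monotone. Except in the last section, $f=\nabla\varphi$ with $\varphi$ convex. Typical instances are the following.

- If $F$ is the normal cone to a closed convex set, (1) is the minimization of $\varphi$ over that set.
- If $F=\partial g$, it is the minimization of $\varphi+g$.
- If $F$ is a normal cone plus a monotone linear map, it is a variational inequality, which need not be symmetric.

The classical schemes for (1) linearize $f$ and keep $F$:

$$0\in f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}).\tag{2}$$

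For $h=1$, Dontchev [3, 4] obtained quadratic convergence, uniform with respect to a right-hand side, when $(f+F)^{-1}$ is Aubin continuous. For a scalar equation with a root of multiplicity $m$, the choice $h=1/m$ is Schröder's method [16], which restores quadratic convergence.

With multiple solutions in mind, Jean-Alexis and Piétrus [6] studied (2) for a constant $h$ and proved linear convergence and stability. Their hypotheses still include Aubin continuity, which for $F=\{0\}$ makes $\nabla f(x^*)$ invertible. Moreover, no constant $h$ gives superlinear convergence for $\varphi(u,w)=u^4+w^6$ and $F=\{0\}$. This leaves the question that motivates [6]: can one have fast and stable convergence at multiple solutions, with $F$ left general?

Two groups of results bear on this question.

- Regularized proximal Newton methods allow a general convex term. They are locally superlinear under an error bound of Lipschitz type [18], or of sufficiently large Hölder order [12, 9]. Already for $\varphi(x)=x^4$ the order is only $1/3$.
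- Deflation [10, 5] and high-order path following [8, 11] reach more degenerate solutions. They apply to analytic systems or semidefinite programs, and they use the structure of the whole problem.

The rates in both groups are local or asymptotic, with constants depending on the problem. Among uniform results, we mention Nesterov's linear rates for convex quartics [14], and Renegar's $\log\log(1/\varepsilon)$ bound [15] for problems given entirely by polynomial formulae.

Here we assume nothing about $F$ beyond maximal monotonicity. We call *subproblem* an inclusion

$$0\in \ell(x)+F(x),\qquad \ell\text{ affine and monotone}.\tag{3}$$

Our main step has the form

$$0\in f(z_k)+\big(\nabla f(z_k)+\Pi_k\big)(x_{k+1}-z_k)+F(x_{k+1}).\tag{4}$$

The point $z_k$ is the flattest point of $\varphi$ in an ellipsoid known to contain the solution. The matrix $\Pi_k$ regularizes only the directions in which $\varphi$ is not quadratic. For $f(x)=(x-x^*)^m$ with $m\ge3$ odd and $F=\{0\}$, the point $z_k$ is the one reached by Schröder's step.

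For a strictly convex polynomial $\varphi$, we prove a doubly exponential rate that is global and independent of $F$ and of the coefficients of $\varphi$. For a convex analytic $\varphi$, we prove such a rate for the residual, uniformly over all $F$ with domain in a given ball. We count subproblems, in exact arithmetic. The remaining computations involve $\varphi$ alone, and we make no claim of practical efficiency.

The proof uses two ideas from harmonic analysis: the description of the sections of a convex function by Bruna, Nagel and Wainger [2], and Schulz's theorem [17] that such a function has a weighted homogeneous principal part at a point of finite type. We prove a quantitative version of the latter that holds at all scales, away from $O(n)$ transitions.

Section 2 contains the preliminary estimates. Section 3 defines the method and proves its rate, Section 4 treats stability and analytic potentials, and Section 5 gives the lower bounds. We write $\|\cdot\|$ for Euclidean and operator norms, $B_r(x)$ for closed balls, and $B_r=B_r(0)$.

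## 2. Preliminaries

We use the following standard facts; see [1] for the first three.

- If $g$ is continuous and monotone on $\mathbb R^n$ and $F$ is maximal monotone, then $g+F$ is maximal monotone. It is onto if $\operatorname{dom}F$ is bounded, or if $\langle g(x),x-x_0\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ for some $x_0\in\operatorname{dom}F$.
- A monotone map $F$ is maximal if and only if $I+F$ is onto (Minty).
- A nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$ (Kirszbraun).
- The ellipsoid $\mathcal E$ of least volume containing a symmetric convex body $K$ satisfies $n^{-1/2}\mathcal E\subset K$ (John [7]).

Put

$$D_x(z)=\varphi(x+z)-\varphi(x)-\langle f(x),z\rangle,\qquad P_{x,j}(z)=\frac1{j!}\nabla^j\varphi(x)[z,\dots,z].$$

**Definition 2.1.** *A convex function $\varphi\in C^\infty(\mathbb R^n)$ is of finite type if, for all $x$ and all $z\ne0$, there is $j\ge2$ with $P_{x,j}(z)\ne0$.*

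Such a function is strictly convex, and every strictly convex analytic function is of finite type.

**Definition 2.2.** *A pair is a point $(x,v)$ of the graph of $F$. Its gap is*

$$G(x,v)=\varphi(x)+\langle v,x\rangle-\inf_z\big(\varphi(z)+\langle v,z\rangle\big).\tag{5}$$

The gap vanishes exactly when $v=-f(x)$. A solution $x$ of (3) gives the pair $(x,-\ell(x))$.

We work under (H1) together with either (H2) or (H'2).

**(H1)** $F$ is maximal monotone.

**(H2)** $\varphi$ is a strictly convex polynomial of degree at most $d$.

**(H'2)** $\varphi$ is of finite type, and (1) has a solution in a given ball $B_R$.

The letters $c,C$ denote positive constants that may change from line to line. Under (H2) they depend only on $d$. Under (H'2) they depend only on $\varphi$ and $R$.

Under (H'2), compactness provides $d\ge2$ such that $\max_{2\le j\le d}|P_{x,j}(z)|\ge c$ for $x\in B_{R+1}$ and $\|z\|=1$. In that case, base points $x$ are always taken in $B_{R+1}$ and heights $t$ in $(0,t_*]$. The number $t_*\le1$ depends on $\varphi$ and $R$, and will be decreased finitely many times. Under (H2), $x$ and $t>0$ are unrestricted.

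Define

$$S_x(t)=\{z:D_x(z)\le t\},\qquad N_{x,t}(z)=\max_{2\le j\le d}\big(|P_{x,j}(z)|/t\big)^{1/j}.$$

The function $N_{x,t}$ is even, positively homogeneous, and positive away from $0$. Let $A_{x,t}$ be a matrix such that $A_{x,t}B_1$ is the ellipsoid of least volume containing $S_x(t)\cup-S_x(t)$. The next lemma is essentially in [2].

**Lemma 2.1.** *With $N=N_{x,t}(z)$,*

$$c\min(N^2,N^d)\le D_x(z)/t\le C\max(N^2,N^d).\tag{6}$$

*Under (H'2), this is asserted for $\|z\|\le r_0$, where $r_0=r_0(\varphi,R)>0$. The function $N_{x,t}$ is within a factor $C$ of a norm, and*

$$c\|\xi\|\le N_{x,t}(A_{x,t}\xi)\le C\sqrt n\,\|\xi\|.\tag{7}$$

*Under (H'2), we also have $\|A_{x,t}\|\le Ct^{1/d}$.*

*Proof.* Let $g(\sigma)=D_x(\sigma z)$. Since $g''\ge0$,

$$D_x(z)=\int_0^1(1-\sigma)|g''(\sigma)|\,d\sigma.$$

This integral defines a norm on the polynomials of degree at most $d-2$. Under (H2), $D_x(z)$ is therefore within a factor $C$ of $\sum_{j=2}^d|P_{x,j}(z)|$, which gives (6). Under (H'2) there is an additional error $O(\|z\|^{d+1})$. It is absorbed for small $z$, because the sum is at least $c\|z\|^d$.

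Under (H'2), homogeneity also gives $\|z\|\le Ct^{1/d}N_{x,t}(z)$. Hence (6) applies on $\{N\le C\}$ when $t_*$ is small.

In both cases, (6) and convexity yield $\{N\le c\}\subset S_x(t)\subset\{N\le C\}$. In particular $-S_x(t)\subset C S_x(t)$. So $N$ is within a factor $C$ of the gauge of the convex hull of $S_x(t)\cup-S_x(t)$. John's theorem gives (7) and the bound on $A_{x,t}$. ∎

Under (H2), (6) shows that $\varphi$ grows at least quadratically, so (1) has a solution. Under either hypothesis the solution is unique, and we call it $x^*$.

**Lemma 2.2.** *Let $(x,v)$ be a pair with gap $t$, where $t\le t_*$ under (H'2). There is a unique point $a$ with $f(a)=-v$, and*

$$D_a(x-a)=t,\qquad D_{x^*}(x-x^*)+D_a(x^*-a)\le t.\tag{8}$$

*Under (H'2), $a\in B_{R+1}$.*

*Proof.* Put $\Phi=\varphi+\langle v,\cdot\rangle$. By monotonicity of $F$,

$$\Phi(x)-\Phi(x^*)=D_{x^*}(x-x^*)+\langle v+f(x^*),x-x^*\rangle\ge D_{x^*}(x-x^*).$$

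If $a$ minimizes $\Phi$, then $\Phi(z)-\Phi(a)=D_a(z-a)$, and (8) follows. Under (H2) a minimizer exists by the growth of $\varphi$.

Under (H'2), the inequality $\Phi(x^*)\le\inf\Phi+t$ and a gradient step of length $\sqrt t$ give $\|\nabla\Phi(x^*)\|\le C\sqrt t$. Since $D_{x^*}\ge c$ on the unit sphere, $\Phi$ has a minimizer in $B_1(x^*)$ when $t_*$ is small. ∎

For a pair with gap $t>0$, set $A=A_{a,t}$ and use the variable $\xi$ defined by $x=a+A\xi$. The *normalized problem* is $0\in\nabla\psi(\xi)+\widehat F(\xi)$, where

$$\psi(\xi)=\frac{D_a(A\xi)}t,\qquad \widehat F(\xi)=\frac{A^{\mathsf T}\big(F(a+A\xi)+f(a)\big)}t.\tag{9}$$

Its subproblems are subproblems of (1), and its gaps are those of (1) divided by $t$. By (8), its solution $\xi^*$ lies in $B_1$. We write

$$p(\zeta)=\psi(\xi^*+\zeta)-\psi(\xi^*)-\langle\nabla\psi(\xi^*),\zeta\rangle=D_{x^*}(A\zeta)/t.$$

**Lemma 2.3.** *There is $L=(2n)^C\ge2$ such that $\|\nabla^2\psi\|\le L$ on $B_2$ and*

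$$L^{-1}\|\zeta\|\le N_{x^*,t}(A\zeta)\le L\|\zeta\|\ \ (\zeta\in\mathbb R^n),\qquad p(\zeta)\ge L^{-1}\|\zeta\|^d\ \ (\zeta\in B_1).\tag{10}$$

*Proof.* By (7), the Taylor term of $\psi$ of degree $j\le d$ at $0$ is bounded by $(C\sqrt n\|\xi\|)^j$. Under (H'2), the derivative of order $d+1$ is bounded on $B_2$ by $C\|A\|^{d+1}/t\le Ct^{1/d}$. By polarization, all derivatives of $\psi$ of order at most $d$ are bounded on $B_2$ by some $L_1=(2n)^C$. This proves the two upper bounds.

Let $\|\zeta\|=1$, and let $r$ be a large constant multiple of $L_1$. Under (H'2), take $t_*$ so small that $(r+1)\|A\|\le r_0$. From (6) and (7) at $a$, we get $\psi(\xi^*+r\zeta)\ge cr^2$. Hence

$$p(r\zeta)\ge cr^2-L_1(1+r)\ge1.$$

Now (6) at $x^*$ gives $N_{x^*,t}(A\zeta)\ge c/r$. Applying (6) once more gives the lower bound on $p$. ∎

The safeguard of our method is the classical forward–backward iteration. The next lemma holds for any convex $C^2$ potential, so it applies to $\psi$ as well as to $\varphi$.

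**Lemma 2.4.** *Let $L\ge2$ and $r\ge1$. Suppose that $\|\nabla^2\varphi\|\le L$ on $B_r(x^*)$ and $D_{x^*}(z)\ge L^{-1}\|z\|^d$ on $B_1$.*

*(a) If $\|x-x^*\|\le1$ and $\|v+f(x^*)\|\le1/L$, then*

$$G(x,v)\le L\|x-x^*\|^2+2\|v+f(x^*)\|.$$

*(b) Let $0<\sigma\le1$ and $z_0\in B_r(x^*)$. The iteration*

$$0\in f(z_i)+2L(z_{i+1}-z_i)+F(z_{i+1})\tag{11}$$

*produces a pair with gap at most $\sigma$ within $1+L^2r^2(9L^2/\sigma)^d$ steps.*

*Proof.* Translate so that $x^*=0$, and write $D=D_{x^*}$ and $\eta=v+f(x^*)$. Then

$$G(x,v)=D(x)+\langle\eta,x\rangle+\sup_z\big(-\langle\eta,z\rangle-D(z)\big).$$

By convexity, $D(z)\ge\|z\|/L$ outside $B_1$. The supremum is thus at most $\|\eta\|$, which proves (a).

For (b), put $\delta_i=z_{i+1}-z_i$. Monotonicity gives $\langle\nabla D(z_i)+2L\delta_i,z_{i+1}\rangle\le0$. If $z_i\in B_r$, then $\nabla D(z_i)=Hz_i$ with $0\preceq H\preceq LI$, so

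$$\|z_{i+1}\|\le\|z_i-\nabla D(z_i)/(2L)\|\le\|z_i\|.$$

All iterates therefore stay in $B_r$. Using $D(z_i)\le\langle\nabla D(z_i),z_i\rangle$, we obtain

$$D(z_{i+1})\le\langle\nabla D(z_i),z_{i+1}\rangle+\tfrac L2\|\delta_i\|^2\le L\big(\|z_i\|^2-\|z_{i+1}\|^2\big)-\tfrac L2\|\delta_i\|^2.$$

So one of the first $m$ steps satisfies $D(z_{i+1})+\frac L2\|\delta_i\|^2\le Lr^2/m$. Let $\gamma=\sigma/(9L^2)$ and $m>L^2r^2\gamma^{-d}$. At that step, $\|z_{i+1}\|\le\gamma$ and $\|\delta_i\|\le\gamma$. The resulting pair has $\|\eta\|\le4L\gamma$, and (a) applies. ∎

## 3. Convergence analysis

Starting from a pair $(x_0,v_0)$, the method repeats the following steps.

**Step 1.** Let $t_k=G(x_k,v_k)$, and stop if $t_k=0$. Otherwise form the normalized problem (9).

**Step 2.** Let $\tau=\operatorname{tr}\nabla^2\psi$. Choose a minimizer $b$ of $\tau$ on $B_1$, and put

$$\Pi=\frac1{\operatorname{vol}B_1}\int_{B_1}\nabla\tau\,\nabla\tau^{\mathsf T}\,d\xi,\qquad J=\nabla^2\psi(b)+\Pi.$$

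If $J$ is positive definite, solve

$$0\in\nabla\psi(b)+J(\xi-b)+\widehat F(\xi).\tag{12}$$

Accept the resulting pair if its normalized gap is at most $1/e$.

**Step 3.** If no pair was accepted, apply (11) to the normalized problem, starting from $0$, until a pair with normalized gap at most $1/e$ appears. Accept that pair.

The accepted pair, in the original variables, is $(x_{k+1},v_{k+1})$. In those variables, (12) has the form (4). By Lemmas 2.3 and 2.4, Step 3 uses at most $(2n)^C$ subproblems. In all cases $t_{k+1}\le t_k/e$.

Our main result is the following.

**Theorem 3.1.** *Assume (H1) and (H2). For every starting pair and every $\varepsilon\in(0,1/3)$, the method finds a pair with gap at most $\varepsilon t_0$ after at most*

$$(2n)^C+Cn\log\log(1/\varepsilon)\tag{13}$$

*subproblems, where $C$ depends only on $d$. Under (H1) and (H'2), the same holds for every starting pair with $t_0\le t_*$, with $C$ depending only on $\varphi$ and $R$.*

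The proof follows the shape of the sections centered at the unknown solution. For $s\ge0$, put

$$N_s=N_{x^*,\,t_0e^{-s}},\qquad \nu(s)=-\log\frac{\operatorname{vol}\{N_s\le1\}}{\operatorname{vol}B_1},\qquad \lambda=n\log(2n).$$

Let $\bar\nu$ be the largest convex minorant of $\nu$ on $[0,\infty)$. For an invertible matrix $E$ with columns $e_1,\dots,e_n$, put

$$\chi_E(s)=\sum_i\log N_s(e_i)-\log|\det E|-\nu(s).$$

**Lemma 3.1.** *We always have $\chi_E(s)\ge-C\lambda$. For any $s',s''\ge0$, there is $E$ with $\chi_E(s'),\chi_E(s'')\le C\lambda$. Moreover $0\le\nu-\bar\nu\le C\lambda$, and the slopes of $\bar\nu$ lie in $[0,n/2]$.*

*Proof.* Write $A_s=A_{x^*,t_0e^{-s}}$. By (7), $\chi_E(s)$ differs by at most $C\lambda$ from

$$\log\frac{\prod_i\|A_s^{-1}e_i\|}{|\det(A_s^{-1}E)|}.$$

This quantity is nonnegative by Hadamard's inequality. It vanishes when the basis is orthogonal for the Euclidean norm $\|A_s^{-1}\cdot\|$. Two Euclidean norms have a common orthogonal basis, so the first two claims follow.

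Each $\log N_s(e_i)$ is a maximum of affine functions of $s$. Hence $\chi_E+\nu$ is convex. Choosing $E$ for the endpoints of an interval, we see that $\nu$ exceeds its chord on that interval by at most $C\lambda$. The infimum over all chords is $\bar\nu$, so $\nu\le\bar\nu+C\lambda$.

Finally, $N_0\le N_s\le e^{s/2}N_0$ gives $\nu(0)\le\bar\nu(s)\le\nu(0)+ns/2$. This bounds the slopes of the convex function $\bar\nu$. ∎

The next proposition is the heart of the proof. It says that the Newton step makes great progress wherever $\bar\nu$ is almost affine on a long interval.

**Proposition 3.1.** *There are constants $0<c_1\le1\le C_1$ with the following property. Let the current gap be $t=t_0e^{-s}$, let $0\le T\le s$, and put*

$$\omega=\bar\nu(s+T)+\bar\nu(s-T)-2\bar\nu(s),\qquad M=e^{\omega+\lambda}.$$

*If $M^{C_1}e^{-c_1T}\le1$, then $J$ is positive definite, and (12) gives a pair with normalized gap at most $M^{C_1}e^{-c_1T}$.*

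*Proof.* Call a quantity *moderate* if its norm is at most $M^C$, and *negligible* if its norm is at most $M^Ce^{-cT}$. We write $\approx$ for equality up to a negligible term.

Since $M\ge(2n)^n$, the quantities $C$, $n^C$ and $L^n$ are moderate. A negligible quantity stays negligible when it is multiplied by a moderate one or raised to a fixed positive power. Only finitely many estimates occur below. By taking $C_1/c_1$ large, we may therefore assume that each negligible quantity is smaller than any prescribed power of $1/M$.

*(i) A basis adapted to three scales.* Choose $E$ by Lemma 3.1 for the scales $s-T$ and $s+T$. Rescale its columns so that $N_s(e_i)=1$; this does not change $\chi_E$. Let $m_i\in\{2,\dots,d\}$ be an index attaining the maximum that defines $N_s(e_i)$. Then

$$N_{s\pm T}(e_i)=\exp\big(\pm T/m_i+a_i^\pm\big),\qquad a_i^\pm\ge0.$$

Taking the second difference of $\chi_E+\nu$ at $s$, we find

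$$\sum_i(a_i^++a_i^-)+2\chi_E(s)\le\omega+C\lambda.$$

Since $\chi_E(s)\ge-C\lambda$, the numbers $e^{a_i^\pm}$ and $e^{\chi_E(s)}$ are moderate.

Put $\widehat E=A^{-1}E$. By (10), its columns have norm at most $L$, and $|\chi_E(s)+\log|\det\widehat E||\le C\lambda$. By Cramer's rule, $\widehat E$ and $\widehat E^{-1}$ are both moderate.

*(ii) Weighted homogeneity.* Let $\sum p_\alpha y^\alpha$ be the Taylor polynomial of degree $d$ of $p(\widehat Ey)$ at $0$. Give $y^\alpha$ the weight $[\alpha]=\sum_i\alpha_i/m_i$. By the definition of $N_{s\pm T}$, the homogeneous part of degree $j$ is bounded in absolute value by

$$e^{\mp T}N_{s\pm T}(Ey)^j.$$

On the box $|y_i|\le e^{\mp T/m_i}$, the number $N_{s\pm T}(Ey)$ is moderate, because $N_{s\pm T}$ is equivalent to a norm.

A coefficient of a polynomial of degree at most $d$ is bounded by $C$ times its supremum on $[-1,1]^n$. Indeed, one may set to zero all but the at most $d$ variables occurring in that monomial. Using both boxes, we obtain

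$$|p_\alpha|\le M^Ce^{-T|[\alpha]-1|}.$$

The weights are multiples of $1/d!$. So all coefficients are moderate, and those of weight different from one are negligible.

Under (H'2), the number $t^{1/d}\le e^{-T/d}$ is negligible. As in Lemma 2.3, the Taylor remainder is then negligible in $C^3$ on each ball of moderate radius.

*(iii) Splitting.* Write $y=(u,w)$, where $u$ collects the coordinates with $m_i=2$. The terms of weight one have the form

$$Q_0(u)+\sum_iu_ig_i(w)+Q_1(w).$$

Here $Q_0$ is a quadratic form. Each $g_i$ has weight $1/2$ and no term of degree below two. The polynomial $Q_1$ has weight one and no term of degree below three.

We show that convexity makes the $g_i$ negligible. Fix $u$ equal to plus or minus the $i$th coordinate vector, and replace each $w_j$ by $\sigma^{1/m_j}w_j$, where $0<\sigma\le1$. The function $p(\widehat Ey)$ remains convex in $w$. Hence

$$\pm\sigma^{1/2}\nabla^2g_i(w)+\sigma\nabla^2Q_1(w)\succeq-\delta I\qquad(\|w\|\le1),$$

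for a negligible $\delta\in(0,1]$ independent of $\sigma$. Taking $\sigma=\delta$ shows that $\nabla^2g_i$ is negligible on the unit ball. So the coefficients of $g_i$ are negligible.

Return to the variable $\zeta=\widehat Ey$. Let $U$ and $V$ be the subspaces corresponding to $u$ and $w$, and let $\pi$ be the projection onto $V$ along $U$. This projection is moderate. We have proved that

$$p(\zeta)\approx\tfrac12\langle H\zeta,\zeta\rangle+q(\zeta),\qquad HV=0,\qquad q=q\circ\pi,\tag{14}$$

in $C^3$ on balls of moderate radius. Here the symmetric matrix $H$ comes from $Q_0$, and $q$ comes from $Q_1$. Since $q\approx p\circ\pi$, the negative part of $\nabla^2q$ is negligible on these balls.

Put $W=\widehat E\operatorname{diag}(1/m_i)\widehat E^{-1}$. Both $W$ and $(I-W)^{-1}$ are moderate. Euler's identity and its derivative read

$$q(\zeta)=\langle\nabla q(\zeta),W\zeta\rangle,\qquad (I-W^{\mathsf T})\nabla q(\zeta)=\nabla^2q(\zeta)W\zeta.\tag{15}$$

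In one variable, the second identity is Schröder's formula.

*(iv) The point of linearization.* Put $\beta=b-\xi^*$ and $\tau_0=\operatorname{tr}\nabla^2q$. By (14),

$$\tau(\xi^*+\zeta)\approx\operatorname{tr}H+\tau_0(\zeta),\qquad \tau_0(0)=0.$$

Since $\tau(b)\le\tau(\xi^*)$, the trace of $\nabla^2q(\beta)$ is bounded above by a negligible number. The negative part of this matrix is negligible too, so $\nabla^2q(\beta)\approx0$.

By (15), $\nabla q(\beta)\approx0$ and $q(\beta)\approx0$. Thus $p(\pi\beta)\approx0$, and (10) with convexity gives $\pi\beta\approx0$. In summary,

$$\pi\beta\approx0,\qquad \nabla^2\psi(b)\approx H,\qquad \nabla p(\beta)\approx H\beta.\tag{16}$$

*(v) The matrix $J$.* Let $\Pi_0$ be defined like $\Pi$, with $\tau_0(\,\cdot-\xi^*)$ in place of $\tau$. Then $\Pi\approx\Pi_0$, the matrix $\Pi_0$ is moderate, and $\Pi_0U=0$. By (16), $J$ is moderate and

$$J\approx H+\Pi_0,\qquad J\beta\approx\nabla p(\beta).$$

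It remains to bound $J$ from below. For a unit vector $u\in U$, (10) and (14) give $\langle Hu,u\rangle\ge1/L$.

For a unit vector $w\in V$, they give $q(w)\ge1/(2L)$. By Taylor's formula, $\langle\nabla^2q(\sigma w)w,w\rangle\ge1/L$ for some $\sigma\in[0,1]$. Hence $\tau_0(\sigma w)\ge1/(2L)$. As $\tau_0(0)=0$, the polynomial

$$g(\xi)=\langle\nabla\tau_0(\xi-\xi^*),w\rangle$$

is at least $1/(2L)$ somewhere in $B_2$.

The supremum on $B_2$ of a polynomial of degree at most $d$ is at most a moderate multiple of its root mean square on $B_1$. To see this, expand it in Legendre polynomials on the cube $[-n^{-1/2},n^{-1/2}]^n\subset B_1$. Applied to $g$, this gives $\langle\Pi_0w,w\rangle\ge M^{-C}$.

For arbitrary $u\in U$ and $w\in V$,

$$\langle(H+\Pi_0)(u+w),u+w\rangle=\langle Hu,u\rangle+\langle\Pi_0w,w\rangle.$$

It follows that $J\succeq M^{-C}I$.

*(vi) The new pair.* Let $(\xi^*+\zeta,\hat v)$ be the pair given by (12), and put $\eta=\hat v+\nabla\psi(\xi^*)$. Then

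$$\eta=J\beta-\nabla p(\beta)-J\zeta.$$

Monotonicity of $\widehat F$ gives $\langle\eta,\zeta\rangle\ge0$. Therefore

$$\langle J\zeta,\zeta\rangle\le\|J\beta-\nabla p(\beta)\|\,\|\zeta\|.$$

By (v), $\zeta$ is negligible, and so is $\eta$. Lemma 2.4(a) shows that the new normalized gap is negligible. ∎

*Proof of Theorem 3.1.* Put $\kappa=c_1/(2C_1)$. By Lemma 3.1, we can divide $[0,\infty)$ into $K\le1+n/(2\kappa)$ intervals, inside each of which the slope of $\bar\nu$ varies by at most $\kappa$. Let $Z$ be the set of their left endpoints; it contains $0$. Put

$$s_k=\log(t_0/t_k),\qquad T_k=\operatorname{dist}(s_k,Z)\le s_k,\qquad T_*=4(C_1\lambda+1)/c_1.$$

For $s=s_k$ and $T=T_k$, we have $\omega\le\kappa T_k$. Hence

$$\log\big(M^{C_1}e^{-c_1T_k}\big)\le C_1\lambda-c_1T_k/2.$$

If $T_k\ge T_*$, Proposition 3.1 shows that the Newton step is accepted and that

$$s_{k+1}\ge s_k+c_1T_k/4.\tag{17}$$

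We now count the iterations with $s_k\le S=\log(1/\varepsilon)$.

Since $s_{k+1}\ge s_k+1$ always holds, at most $K(2T_*+1)$ iterations have $T_k<T_*$. Together they use at most $(2n)^C$ subproblems.

Each remaining iteration uses one subproblem. Those with $2^i\le T_k<2^{i+1}$ have $s_k$ in one of $2K$ intervals of length $2^i$. By (17), each such interval contains at most $1+4/c_1$ of them. Since $1\le T_k\le S$, there are at most $1+\log_2S$ values of $i$. Adding the two counts gives (13). ∎

For large $k$ we have $T_k\ge s_k/2$. So, unless the method stops, it eventually takes only Newton steps, and $t_{k+1}/t_0\le(t_k/t_0)^{1+c_1/8}$.

The minimization of $\tau$ in Step 2 need not be a convex problem. For polynomials it can be replaced by a semidefinite program, whose size is polynomial in $n$ for fixed $d$.

**Proposition 3.2.** *Assume (H1) and (H2). Let $\mu$ minimize $\mu(\tau)$ among the linear functionals on polynomials of degree at most $d-1$ such that*

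$$\mu(1)=1,\qquad |\mu(\xi^\alpha)|\le1\ \ (|\alpha|\le d-1),\qquad \mu\big((1\pm\xi_j)\nabla^2\psi\big)\succeq0\ \ (1\le j\le n).$$

*Theorem 3.1 remains true if $b$ is defined by $\nabla\psi(b)=\mu(\nabla\psi)$.*

*Proof.* It suffices to prove that $\beta$ is moderate and satisfies (16). We regard $p$ and $q$ as polynomials in $\xi=\xi^*+\zeta$. The error in (14) now has negligible coefficients, so $\pi^{\mathsf T}\nabla^2\psi\,\pi\approx\nabla^2q$ coefficientwise. The two matrices $\mu((1\pm\xi_j)\nabla^2q)$ therefore have negligible negative parts.

Evaluation at $\xi^*$ is feasible, so the trace $2\mu(\tau_0)$ of their sum is bounded above by a negligible number. Hence both matrices are negligible, and (15) gives $\mu(\nabla q)\approx0$.

It follows that $\nabla p(\beta)=\mu(\nabla p)\approx Hu$, where $u=(I-\pi)\mu(\zeta)\in U$ is moderate. The point $\beta-u$ minimizes the convex function

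$$z\mapsto p(u+z)-p(u)-\langle\nabla p(\beta),z\rangle.$$

By (14), this function is $\approx p(z)$ on $B_1$. Then (10) gives $\beta\approx u$, and (16) follows. ∎

As an illustration, consider the minimization of a strictly convex polynomial $\varphi$ over a nonempty closed convex set $\Omega$. Here $F$ is the normal cone to $\Omega$, and each subproblem is a projection onto $\Omega$ for some Euclidean norm. For any pair, $G(x,v)\ge\varphi(x)-\min_\Omega\varphi$. Starting from $(x_0,0)$ with $x_0\in\Omega$, the method finds $x\in\Omega$ with

$$\varphi(x)-\min_\Omega\varphi\le\varepsilon\Big(\varphi(x_0)-\min_{\mathbb R^n}\varphi\Big)$$

using at most the number (13) of projections. This holds whatever the shape of $\Omega$ and the conditioning of $\varphi$.

## 4. Stability of the method

As in [4, 6], we now introduce a right-hand side:

$$y\in f(x)+F(x).\tag{18}$$

As $y$ varies, the multiplicity of the solution may change. Without strict convexity, the solutions need not even be isolated. The cost of reaching a given residual nevertheless stays uniformly bounded.

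**Theorem 4.1.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, let $f=\nabla\varphi$, and let $R>0$. In each case below there is $C=C(\varphi,R)$ such that, for all $\varepsilon\in(0,1/3)$, all maximal monotone $F$ and all $y$ satisfying the stated condition, at most $C\log\log(1/\varepsilon)$ subproblems produce a point $x$ with*

$$\operatorname{dist}\big(y,f(x)+F(x)\big)\le\varepsilon.$$

*(a) $\varphi$ is of finite type, and (18) has a solution $x^*\in B_R$. In this case we also get $\|x-x^*\|\le\varepsilon$.*

*(b) $\varphi$ is real analytic, and $\operatorname{dom}F\subset B_R$.*

*Proof.* Replacing $F$ by $F-y$, we may assume that $y=0$.

(a) Apply Lemma 2.4(b) in the original variables, with $z_0=0$ and $r=\max(R,1)$. After a number of subproblems depending only on $\varphi$ and $R$, we have a pair with gap at most $t_*$. Then apply Theorem 3.1.

For a pair $(x,v)$ with gap $t\le t_*$, (8) and Lemma 2.1 give $\|x-a\|,\|x^*-a\|\le Ct^{1/d}$. Hence $\|x-x^*\|\le Ct^{1/d}$, and

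$$\|f(x)+v\|=\|f(x)-f(a)\|\le Ct^{1/d}.$$

It suffices to reach $t\le(\varepsilon/C)^d$, which proves (a).

(b) Let $Y$ be the subspace of vectors $z$ for which $\langle f(\cdot),z\rangle$ is constant. Suppose that $P_{x_0,j}(z)=0$ for some $x_0$ and all $j\ge2$. By analyticity, $\varphi$ is affine on the line $x_0+\mathbb Rz$. The gradient inequality at any point $x$ then forces $\langle f(x),z\rangle$ to equal the slope on that line. Thus $z\in Y$.

Let $\pi$ be the orthogonal projection onto $Y^\perp$. We have

$$\varphi(x)=\widetilde\varphi(\pi x)+\langle e_0,x\rangle,$$

where $e_0\in Y$ and $\widetilde\varphi$ is of finite type on $Y^\perp$. If $Y^\perp=\{0\}$, one subproblem solves (18). Otherwise, define on $Y^\perp$ the monotone map

$$\widetilde F(z)=Y^\perp\cap\bigcup_{\pi x=z}\big(e_0+F(x)\big).$$

Let $g:Y^\perp\to Y^\perp$ be continuous and monotone. Since $\operatorname{dom}F$ is bounded, the inclusion $0\in e_0+g(\pi x)+F(x)$ has a solution $x$. Its projection $z=\pi x$ lies in $B_R$ and solves $0\in g(z)+\widetilde F(z)$. This has three consequences:

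- $\widetilde F$ is maximal, by Minty's theorem;
- the reduced problem $0\in\nabla\widetilde\varphi(z)+\widetilde F(z)$ has a solution in $B_R$;
- each of its subproblems is solved by one subproblem (3).

Apply (a) to the reduced problem. Each pair $(z,v)$ comes with a point $x$ such that $\pi x=z$ and $v-e_0\in F(x)$. Since $f(x)+v-e_0=\nabla\widetilde\varphi(z)+v$, the residual bound carries over. ∎

## 5. Optimality of the results

For the lower bounds we allow more information than subproblems provide. A *linearization method* knows $f$ and is deterministic. At step $k\ge1$ it chooses a proper affine subspace $\Lambda_k\subset\mathbb R^n\times\mathbb R^n$ and learns the whole set

$$\Lambda_k\cap\operatorname{Graph}(-F).$$

After $k\ge0$ answers it proposes a point $x_k$. All its choices may be arbitrary functions of the earlier answers. The subproblem (3) corresponds to $\Lambda_k=\operatorname{Graph}\ell$, and evaluating $F$ at a point is also allowed.

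**Theorem 5.1.** *There is $\rho\in(0,1)$ with the following property. For each of the two maps below and each linearization method, there is a maximal monotone $F$ such that (1) has a unique solution $x^*$, this solution lies in $B_1$, and the stated bound holds for all $k\ge0$.*

*(a) For the strictly monotone map $f(u,w)=(4u^3,\,3w-6u^2)$ of $\mathbb R^2$,*

$$\|x_k-x^*\|\ge\rho^{k+1}.$$

*(b) For $f(x)=(1+x)^3-1$ on $\mathbb R$, which satisfies (H2),*

$$|x_k-x^*|\ge\rho^{2^k}.$$

Part (a) shows that the results above fail for monotone polynomial maps in general. Part (b) shows that the double logarithm cannot be improved. The proof uses a resisting oracle, in the manner of [13].

On $\mathbb R^n\times\mathbb R^n$, use Minty's coordinates $\alpha=(x+y)/2$ and $\beta=(x-y)/2$. Then

$$\langle x-x',y-y'\rangle=\|\alpha-\alpha'\|^2-\|\beta-\beta'\|^2.\tag{19}$$

Call a set *admissible* if it equals $\operatorname{Graph}(-F)$ for a maximal monotone $F$. By Minty's theorem, these are the sets $\{\alpha=g(\beta)\}$ with $g:\mathbb R^n\to\mathbb R^n$ nonexpansive. A *similitude* is an affine bijection that multiplies (19) by a positive constant. Similitudes preserve admissibility. Put

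$$\mathcal Q=\{\|\alpha\|\le1,\ \|\beta\|\le1\},\qquad \mathcal D=\{\alpha=0,\ \|\beta\|\le1\}.$$

**Lemma 5.1.** *Let $\Sigma,\Sigma'$ be similitudes with $\Sigma'\mathcal Q\subset\Sigma(\frac12\mathcal Q)$. If an admissible set $\Gamma$ contains $\Sigma\mathcal D$, then some admissible set contains $\Sigma'\mathcal D$ and agrees with $\Gamma$ outside $\Sigma\mathcal Q$.*

*Proof.* We may assume that $\Sigma$ is the identity. The function $g$ describing $\Gamma$ vanishes on $B_1$. For $\|\beta\|\ge1$ and $(\alpha',\beta')\in\Sigma'\mathcal D$, we thus have

$$\|g(\beta)-\alpha'\|\le(\|\beta\|-1)+\tfrac12\le\|\beta-\beta'\|.$$

Also, (19) is nonpositive for two points of $\Sigma'\mathcal D$. So $\Sigma'\mathcal D$ and the graph of $g$ over $\{\|\beta\|\ge1\}$ together form the graph of a nonexpansive map. Extend it by Kirszbraun's theorem. The extension vanishes on the unit sphere, so its graph over $B_1$ lies in $\mathcal Q$. ∎

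*Proof of Theorem 5.1.* (a) For $x=(u,w)$ and $x'=(u',w')$,

$$\langle f(x)-f(x'),x-x'\rangle=(u-u')^4+3\big(w-w'-u^2+u'^2\big)^2.$$

Thus $f$ is strictly monotone.

The key property is that its graph looks the same at every point and every scale. For $z=(z_1,z_2)$ and $0<\rho<1$, put

$$A_z=\begin{pmatrix}\rho&0\\2z_1\rho&\rho^2\end{pmatrix},\qquad K_z=\frac{6z_1}{\rho}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Direct expansion gives

$$\rho^{-4}A_z^{\mathsf T}\big(f(z+A_z\xi)-f(z)\big)=f(\xi)+K_z\xi.$$

Since $K_z$ is skew-symmetric, the map

$$\Theta_z(\xi,\eta)=\big(z+A_z\xi,\ f(z)+\rho^4A_z^{-\mathsf T}(\eta+K_z\xi)\big)$$

is a similitude preserving $\operatorname{Graph}f$. For bounded $z$, its linear part has norm $O(\rho)$. It acts on the first coordinate by $\xi_1\mapsto z_1+\rho\xi_1$.

The five polynomials $1,u,w,4u^3,3w-6u^2$ are linearly independent. Hence two affine hyperplanes cannot cover $\operatorname{Graph}f\cap\frac14\mathcal Q$. The hyperplanes meeting $\mathcal Q$ form a compact family. So there is $\gamma>0$ such that, for any two hyperplanes, some point $(z,f(z))\in\frac14\mathcal Q$ is at distance at least $2\gamma$ from both. Fix $\rho\le\gamma$ so small that, for every such $z$, the set $\Theta_z\mathcal Q$ lies in $\frac12\mathcal Q$ and is at distance at least $\gamma$ from both hyperplanes.

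We construct similitudes $\Sigma_k$ and admissible sets $\Gamma_k$ with three properties:

- $\Sigma_k(0)\in\operatorname{Graph}f$;
- $\Gamma_k$ contains $\Sigma_k\mathcal D$;
- when the method runs on $\Gamma_k$, its first $k$ queries miss $\mathcal Q_k=\Sigma_k\mathcal Q$.

Start with $\Sigma_0=I$ and $\Gamma_0=\{\alpha=0\}$. At stage $k$, the first $k$ answers determine $x_k$ and $\Lambda_{k+1}$. Consider a hyperplane containing $\Lambda_{k+1}$, and the hyperplane on which the first coordinate equals that of $x_k$. Choose $z$ as above for their inverse images under $\Sigma_k$, and put $\Sigma_{k+1}=\Sigma_k\Theta_z$. Lemma 5.1 provides $\Gamma_{k+1}$. It agrees with $\Gamma_k$ outside $\mathcal Q_k$, so the first $k$ answers are unchanged. This completes the induction.

The compact sets $\mathcal Q_k$ are nested, and their diameters are at least halved at each step. They shrink to a point $(x^*,f(x^*))\in\frac12\mathcal Q$, so $\|x^*\|\le1$.

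The nonexpansive maps describing $\Gamma_k$ and $\Gamma_{k+1}$ differ by at most $\operatorname{diam}\mathcal Q_k$, so they converge uniformly. Their limit describes an admissible set $\Gamma=\operatorname{Graph}(-F)$. This set contains $(x^*,f(x^*))$ and agrees with $\Gamma_k$ outside $\mathcal Q_k$. Therefore $x^*$ solves (1), and the method applied to $F$ produces the points $x_k$ used in the construction.

Finally, $\Sigma_k$ scales the first coordinate by $\rho^k$. Since $(x^*,f(x^*))\in\mathcal Q_{k+1}$, we get $\|x_k-x^*\|\ge\gamma\rho^k\ge\rho^{k+1}$.

(b) Repeat the construction with $\Sigma_k$ a homothety of ratio $r_k$, followed by a translation to a point of $\operatorname{Graph}f$. Start with $\Sigma_0=\frac14I$. On the relevant interval $[-\frac12,\frac12]$, we have $|f'|\le7$ and $f''\ge3$.

The set $\Sigma_k(\frac14\mathcal Q)$ contains the graph of $f$ over an interval of length at least $cr_k$. The abscissas at which this arc is within distance $\delta\le1$ of a given line form a set of measure at most $C\sqrt\delta$. So the arc contains a point at distance at least $cr_k^2$ from any two given lines.

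We may therefore take $r_{k+1}=c_2r_k^2$, for a small absolute constant $c_2$, with $\mathcal Q_{k+1}\subset\Sigma_k(\frac12\mathcal Q)$ at distance at least $r_{k+1}$ from both lines. This gives

$$|x_k-x^*|\ge r_{k+1}\ge(c_2/4)^{2^{k+1}}.$$

Decreasing the constant $\rho$ in the statement if necessary, we obtain both bounds. ∎
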